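\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage{algpseudocode,algorithm}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Given:}}
\algrenewcommand\algorithmicensure{\textbf{Return:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\nor}{nor}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
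\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}
\title{Quantizing neural networks by noise shaping across neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guarantees for post-training quantization usually treat one neuron at a time. On well-conditioned data, they cannot beat naive rounding once the number $m$ of training samples is a few times the input dimension of the layer. We overcome this restriction with a polynomial-time algorithm that couples the stochastic roundings of all neurons, so that their errors cancel \emph{after} the nonlinearity. For arbitrary weights and data, the fluctuation of the network on the training set then depends only logarithmically on the number of neurons. On unseen inputs, the variance is at most $4/3$ times that of independent rounding. For analytic activation functions and normalized inputs, a small explicit change of the activation compensates for the bias of the rounding. For example, a GELU layer with $P$ weights in the standard scaling can be quantized to $B\geq 3$ bits with output error of order $2^{-B}\sqrt{m\log(2+P/m)/P}$ on well-spread data. We extend the result to deep residual networks and show that our general bound is sharp up to the logarithm.
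\end{abstract}
\maketitle

\section{Introduction}

A \emph{neural network with one hidden layer} is a map $\Phi\colon\R^{N_0}\to\R^{N_2}$ of the form
\begin{equation}\label{eq:net}
 \Phi(\x)=\A^\top\varphi(\W^\top\x+\bb)=\sum_{j=1}^{N_1}\ba_j\,\varphi(\w_j^\top\x+b_j).
\end{equation}
Here the \emph{neurons} $\w_j$ are the columns of $\W\in\R^{N_0\times N_1}$, the vectors $\ba_j^\top$ are the rows of $\A\in\R^{N_1\times N_2}$, and $\varphi$ is the \emph{activation function}. Such maps are also the building blocks of deep residual networks. In \emph{post-training quantization}, one is given a trained network and samples $\X=(\x_1,\dots,\x_m)\in\R^{N_0\times m}$. The task is to replace $\W$ by a matrix $\Q$ with $B$-bit entries while changing the outputs $\Phi(\x_i)$ as little as possible.

Most rigorous results concern a linear surrogate of this task: for each neuron $\w$, find a quantized $\q$ with $\X^\top\q\approx\X^\top\w$. Maly and Saab \cite{MS} gave a particularly transparent solution for $m<N_0$. They move $\w$ along $\ker(\X^\top)$ until all but $m$ entries equal $\pm\|\w\|_\infty$, and round the remaining entries. This gives
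\begin{equation}\label{eq:MS}
 \frac1{\sqrt m}\|\X^\top(\w-\q)\|_2\lesssim 2^{-B}\|\w\|_\infty\,\Gamma(\X),
\end{equation}
where $\Gamma(\X)\le\|\X\|$ is the largest operator norm of an $m\times m$ submatrix. For Gaussian data and generic $\w$, the relative error is at most of order
\begin{equation}\label{eq:MSrate}
 2^{-B}\sqrt{\frac{m\log N_0}{N_0}}.
\end{equation}

This estimate is read as saying that overparametrized networks are easy to quantize. However, it compares $m$ with the number of parameters of \emph{one neuron}, and in practice $m$ is usually far larger than that. The surrogate itself is to blame. If $\X$ is Gaussian and $m\ge4N_0$, then with high probability $\|\X^\top(\w-\q)\|_2\simeq\sqrt m\|\w-\q\|_2$ for all $\w,\q$, so rounding to the nearest grid point is optimal up to a constant. The question we address is whether, for the output of the actual nonlinear network, $N_0$ in \eqref{eq:MSrate} can be replaced by the total number $P=N_0N_1$ of quantized weights.

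\subsection{Related work}

The noise-shaping methods of \cite{LS,ZZS} have rates comparable to \eqref{eq:MSrate}. These, like the bounds for OPTQ and Qronos in \cite{ZZCS}, concern the linear surrogate and are subject to the obstruction above. Reconstruction of nonlinear blocks is used successfully in practice \cite{BRECQ}. The closest theoretical work is DiscQuant \cite{DQ}, which applies the vertex argument to all weights at once and rounds all but $O(m)$ of them. Its guarantees concern the first-order Taylor expansion of the loss in the weights. At a fixed number of bits, the neglected terms need not become small as the network grows. El Cheairi, Gamarnik and Mazumder \cite{EGM} treat nonlinear networks by an interpolation argument for mean-zero random rounding, which exploits width but not a small ratio $m/P$. Soltanalian \cite{So} obtains errors inversely proportional to depth for residual systems that switch between the fields of a fixed library, under regularity in the depth variable.

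Our method builds on vector balancing. For vectors of bounded Euclidean norm, one can efficiently choose signs that keep all partial sums logarithmically small in $\ell_\infty$ \cite{ALS,LSS}; see \cite{KRR,AA} for the optimal bound. The Gaussian recursion in our algorithm is a matrix version of the stationary Gaussian walks in \cite{LSS,CGRT,BN}, which are related to the vector Koml\'os theorem \cite{Ni}. We combine it with stochastic localization \cite{El,CE}. Song \cite[Lemma 2.4]{Song} used It\^o's formula to write a centered Lipschitz image of a Gaussian vector as a multiple of a sum of two Gaussian vectors. By telescoping, this gives an analogue of our cancellation bound for \emph{Gaussian} weights. For discrete random vectors two Gaussians do not suffice in general, although three do \cite{HST}. A different nonlinear discrepancy problem, that of balancing set functions over the parts of a partition, is studied in \cite{HMMS}.

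\subsection{Contribution}

Our main result, Theorem \ref{thm:coupling}, is an algorithmic vector balancing theorem for nonlinear maps on product spaces, in which the size of a summand is measured by the \emph{operator norm} of its covariance. It has the following consequences.
\begin{enumerate}[leftmargin=2em]
\item For arbitrary weights and data, the stochastic roundings of the neurons can be coupled so that, on every sample, the network is within
\[
 2^{-B}\|\W\|_\infty\|\X\|\max_j\|\ba_j\|_2
\]
of its mean, up to a logarithm (Theorem \ref{thm:layer}). This has the form of the single-neuron bound \eqref{eq:MS}, with no sum over the neurons. It covers ReLU and one-bit alphabets, and its dependence on the step size is sharp (Theorem \ref{thm:lower}).
\item For analytic activations and inputs of equal norm, the mean can be made to approximate the trained network (Corollary \ref{cor:layer}). For GELU networks in the standard scaling and well-spread data, we obtain \eqref{eq:MSrate} with $P$ in place of $N_0$, already at three bits.
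\item In a deep residual network, the errors also cancel across layers (Theorem \ref{thm:res}).
\end{enumerate}
To our knowledge, these are the first guarantees for arbitrary trained weights of a nonlinear network that gain the factor $\sqrt{m/P}$ over independent rounding when $m\gg N_0$.

There are two costs. The running time is a polynomial of high degree. Moreover, items (2) and (3) use a slightly sharpened activation in the quantized network; Remark \ref{rem:bias} shows that some correction is needed. For ReLU, we control only the distance to the mean network.

\subsection{Notation}

Let $[n]=\{1,\dots,n\}$. The letters $C,c$ stand for positive absolute constants, $a\lesssim b$ means $a\le Cb$, and $a\simeq b$ means $a\lesssim b\lesssim a$. A subscript $\varphi$ allows the constant to depend on the activation. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest absolute entry. We write $\mu(F)$ for the mean of $F$ under a probability measure $\mu$. The standard normal distribution function is $G$, so that GELU is $t\mapsto tG(t)$.

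The \emph{grid} of step $\delta$ is $\delta(\mathbb Z+\frac12)$. Its $2^B$ points in $[-2^{B-1}\delta,2^{B-1}\delta]$ form the \emph{$B$-bit alphabet}. A function $\psi\colon\R\to\R$ is \emph{$\kappa$-regular} if it is the difference of two convex $\kappa$-Lipschitz functions. ReLU is $1$-regular, and a smooth $\psi$ is $\kappa$-regular with $\kappa=\|\psi'\|_{L^\infty}+\|\psi''\|_{L^1}$.

\section{Quantizing all neurons together}

We replace the weights of each neuron by a product measure on its admissible quantized values. The analogue of the pre-processing in \cite{MS} is a walk that drives these measures towards point masses while barely moving the \emph{mean} output on the data. This mean is affine in each factor of a product measure, and it is additive over neurons. Hence a random step creates no drift as long as it is independent \emph{within} each neuron. We remain free to correlate the steps \emph{across} neurons, and we use this freedom to cancel their first-order effects.

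\subsection{A coupling theorem}

\begin{definition}[Sensitivity]
The \emph{sensitivity} of $F\colon[k]^d\to\R^M$ is
\[
 \Lambda(F)=\sup_\mu\|\Cov_\mu(F)\|^{1/2},
\]
where $\mu$ ranges over all product probability measures on $[k]^d$.
\end{definition}

Let $\mu$ be a product measure with factors $\mu_{(1)},\dots,\mu_{(d)}$. We denote by $\D_\mu F\in\R^{M\times dk}$ the matrix with columns $\Cov_{\q\sim\mu}(F(\q),1_{\{q_l=a\}})$, for $l\in[d]$ and $a\in[k]$. For $\bxi=(\xi_{la})\in\R^{dk}$ with $\|\bxi\|_2\le1/4$, the \emph{tilt} of $\mu$ is the product probability measure
\begin{equation}\label{eq:tilt}
 \mu^{\bxi}(\q)=\mu(\q)\prod_{l=1}^d\big(1+\eta_l(q_l)\big),\qquad
 \eta_l(a)=\xi_{la}-\sum_{a'}\mu_{(l)}(a')\,\xi_{la'}.
\end{equation}
To first order, tilting changes $\mu(F)$ by $(\D_\mu F)\bxi$. Algorithm \ref{alg} sweeps repeatedly over $n$ such measures. Its state $\bu$ feeds the first-order effect of the earlier tilts back into the next one, as in $\Sigma\Delta$ quantization.

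\begin{algorithm}[t]
\caption{\textbf{: Noise shaping across neurons}}\label{alg}
\begin{algorithmic}[1]
\Require maps $F_j\colon[k]^d\to\R^M$ and product measures $\nu_j$ for $j\in[n]$, a positive $\Lambda\ge\max_j\Lambda(F_j)$, and $T\in\mathbb N$
\State Set $\tau=16(dk+n+T)$, $\gamma=1/(n\tau)$, and $\mu_j=\nu_j$ for all $j$
\For{$t=1,\dots,T/\gamma^2$}
 \State For all $j$, compute from $\mu_j$ a matrix $\K_j$ with $\|2\Lambda\K_j-\D_{\mu_j}F_j\|\le\Lambda/n$
 \State Draw independent standard Gaussian vectors $\bu_0\in\R^M$ and $\z_1,\dots,\z_n\in\R^{dk}$
 \For{$j=1,\dots,n$}
  \State $\g_j=-\frac12\K_j^\top\bu_{j-1}+(\I-\frac14\K_j^\top\K_j)^{1/2}\z_j$
  \State $\bu_j=\bu_{j-1}+\K_j\g_j$
  \State Replace $\mu_j$ by its tilt with $\bxi_j=\gamma\g_j1_{\{\|\g_j\|_2^2\le\tau\}}$
 \EndFor
\EndFor
\Ensure independent samples $\q_j\sim\mu_j$, $j\in[n]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:coupling}
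Let $\q_1,\dots,\q_n$ be the output of Algorithm \ref{alg}, and set
$\Delta_p=\sum_{j\le p}\big(F_j(\q_j)-\nu_j(F_j)\big)$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item Each $\q_j$ has law exactly $\nu_j$.
\item For all nonnegative functions $h_j$,
\[
 \E\prod_{j}h_j(\q_j)\le\prod_j\nu_j\big(h_j^{4/3}\big)^{3/4}.
\]
In particular, $\Var\big(\sum_jf_j(\q_j)\big)\le\frac43\sum_j\Var_{\nu_j}(f_j)$ for all real functions $f_j$.
\item $\E\|\Delta_n\|_2^2\lesssim\Lambda^2\big(TM+ndk\,e^{-T/12}\big)$.
\item If $T\ge C\log(2ndkM)$, then $\max_{p\le n}\|\Delta_p\|_\infty\le7T\Lambda$ with probability at least $1-e^{-cT}$.
\end{enumerate}
\end{theorem}

\begin{proof}
A superscript $t$ refers to the $t$-th sweep. Thus $\mu_j^t$ is the measure after that sweep, and $\mu_j^0=\nu_j$. Write $\mu_j^*$ for the final measure and $\D_j^t=\D_{\mu_j^{t-1}}F_j$. Lemma \ref{lem:tilt}(a) gives $\|\D_j^t\|\le\Lambda$, hence $\|\K_j^t\|\le1$. Also $\|\bxi_j^t\|_2^2\le\gamma^2\tau\le1/16$, so the algorithm is well defined. By Lemma \ref{lem:sweep}, conditionally on the earlier sweeps, each $\g_j^t$ and each $\bu_j^t$ is standard Gaussian, and $(\g_1^t,\dots,\g_n^t)$ is Gaussian with covariance at most $\frac43\I$.

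By Lemma \ref{lem:tilt}(b), $(\mu_j^t)_t$ is a martingale. This proves (i).

For (ii), we use the Gaussian H\"older inequality of Chen, Dafnis and Paouris \cite[Theorem 1]{CDP}. It states that if $\g_1,\dots,\g_n$ are standard Gaussian vectors that are jointly Gaussian with covariance at most $r\I$, then $\E\prod_jH_j(\g_j)\le\prod_j(\E H_j(\g_j)^r)^{1/r}$ for all nonnegative measurable $H_j$. Given the earlier sweeps, $\mu_j^t$ is a function of $\g_j^t$ alone. The inequality with $r=4/3$ and the martingale property therefore show that
\[
 Y_t=\prod_j\mu_j^t\big(h_j^{4/3}\big)^{3/4}
\]
is a supermartingale. Given all sweeps, the mean of $\prod_jh_j(\q_j)$ is $\prod_j\mu_j^*(h_j)$, which is at most the final value of $Y_t$. This proves the first claim. The second follows by taking $h_j=e^{\lambda(f_j-\nu_j(f_j))}$ and comparing the terms of order $\lambda^2$ as $\lambda\to0$.

For the remaining claims, fix $p$ and split $\Delta_p=E_1+E_2+E_3+E_4$, where
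\begin{align*}
 E_1&=\gamma\sum_t\sum_{j\le p}\D_j^t\g_j^t, &
 E_2&=\sum_t\sum_{j\le p}\D_j^t(\bxi_j^t-\gamma\g_j^t),\\
 E_3&=\sum_t\sum_{j\le p}\big(\mu_j^t(F_j)-\mu_j^{t-1}(F_j)-\D_j^t\bxi_j^t\big), &
 E_4&=\sum_{j\le p}\big(F_j(\q_j)-\mu_j^*(F_j)\big).
\end{align*}
Each of $E_1,E_2,E_3$ is a sum of $T/\gamma^2$ martingale differences.

\emph{The linear term.} Within one sweep, the sum over $j$ telescopes:
\[
 \sum_{j\le p}\D_j^t\g_j^t=2\Lambda(\bu_p^t-\bu_0^t)+\sum_{j\le p}(\D_j^t-2\Lambda\K_j^t)\g_j^t.
\]
Conditionally on the past, each coordinate is a centered Gaussian with standard deviation at most $5\Lambda$. So each coordinate of $E_1$ is subgaussian with variance proxy $25T\Lambda^2$.

\emph{The truncation.} A standard Gaussian $\g\in\R^{dk}$ satisfies
\[
 \mathrm P[\|\g\|_2^2>\tau]\le2^{dk/2}e^{-\tau/4}\le e^{-\tau/8}.
\]
By the Minkowski and H\"older inequalities, each coordinate of an increment of $E_2$ has $L^2$-norm at most $3^{1/4}\gamma n\Lambda e^{-\tau/32}\le\gamma\Lambda$. Hence $\E\|E_2\|_2^2\le TM\Lambda^2$. Moreover, the probability that any truncation occurs during the whole run is at most $Tn^3\tau^2e^{-\tau/8}\lesssim e^{-T}$. If none occurs, then $E_2=0$.

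\emph{The higher-order terms.} By Lemma \ref{lem:tilt}(a), the increments of $E_3$ have norm at most $n\Lambda\gamma^2\tau=\gamma\Lambda$. By the Azuma--Hoeffding inequality, each coordinate of $E_3$ is subgaussian with variance proxy $T\Lambda^2$.

\emph{The final rounding.} Let $U$ be the potential of Lemma \ref{lem:tilt}, and note that $U(\nu_j)\le dk$. Conditional independence and parts (b) and (c) of that lemma give
\[
 \E\|E_4\|_2^2\le2\Lambda^2\sum_j\E\,U(\mu_j^*)\le2\Lambda^2ndk\,e^{-T/12}.
\]

Adding the four second moments proves (iii). For (iv), a given coordinate of $E_1$ exceeds $5T\Lambda$ in modulus with probability at most $2e^{-T/2}$, and the same holds for $E_3$ with threshold $T\Lambda$. By Markov's inequality, $\|E_4\|_2>T\Lambda$ has probability at most $2ndk\,e^{-T/12}$. A union bound over $p$, the $M$ coordinates and the truncation event completes the proof.
\end{proof}

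For $d=1$, $k=2$ and $F_j=\pm\bv_j$, part (iv) recovers the bound of \cite{ALS}. One could also apply such a linear theorem to neurons, by letting it choose between two independent roundings of each. The resulting bound involves the Euclidean size of the fluctuation of a neuron, which is of order $\delta\|\X\|_F\|\ba_j\|_2$. Theorem \ref{thm:coupling} replaces $\|\X\|_F$ by $\|\X\|$. For well-conditioned data this gains a factor $\sqrt{N_0}$, which is the difference between counting neurons and counting weights.

\subsection{Quantizing a hidden layer}

\begin{definition}[Rounding rule]
A \emph{rounding rule} of step $\delta$ and radius $\rho$ assigns to each $w\in\R$ a probability measure $\nu_w$ on the grid points in $[w-\rho,w+\rho]$. For a vector $\w$, we put $\nu_\w=\bigotimes_l\nu_{w_l}$.
\end{definition}

Ordinary \emph{stochastic rounding}, which uses the two adjacent grid points and has mean $w$, has radius $\delta$. Given a rule and an activation $\psi$, we define the quantized network and the \emph{mean network} by
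\[
 \widetilde\Phi(\x)=\A^\top\psi(\Q^\top\x+\bb),\qquad
 \overline\Phi(\x)=\sum_j\ba_j\,\E_{\q\sim\nu_{\w_j}}\psi(\q^\top\x+b_j).
\]
The columns of $\Q$ are obtained by running Algorithm \ref{alg} with
\begin{equation}\label{eq:F}
 F_j(\q)=\psi(\X^\top\q+b_j)\,\ba_j^\top\in\R^{m\times N_2},\qquad\nu_j=\nu_{\w_j}.
\end{equation}
Here the admissible values of each weight are labeled by $[k]$, with $k=\lfloor2\rho/\delta\rfloor+1$ and repetitions if necessary.

\begin{theorem}\label{thm:layer}
Let $\W,\A,\bb,\X$ be arbitrary, let $\psi$ be $\kappa$-regular, and fix a rounding rule with $\rho\le T\delta$. Put $\alpha=\max_j\|\ba_j\|_2$, and construct $\Q$ as above with
\[
 \Lambda=4\kappa\rho\,\|\X\|\,\alpha.
\]
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item If $T\ge12\log\big(2+\frac{N_0N_1}{mN_2}\big)$, then
\[
 \E\,\frac1{mN_2}\sum_{i=1}^m\|\widetilde\Phi(\x_i)-\overline\Phi(\x_i)\|_2^2\lesssim T\Lambda^2.
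\]
\item If $T\ge C\log(2mN_0N_1N_2)$, then with probability at least $1-e^{-cT}$,
\[
 \max_{i\in[m]}\|\widetilde\Phi(\x_i)-\overline\Phi(\x_i)\|_\infty\le7T\Lambda.
\]
\item For every $\x\in\R^{N_0}$, we have $\E\widetilde\Phi(\x)=\overline\Phi(\x)$, and $\E\|\widetilde\Phi(\x)-\Phi(\x)\|_2^2$ is at most $4/3$ times its value when all weights are rounded independently by the same rule.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:sens} shows that $\Lambda(F_j)\le\Lambda$. Apply Theorem \ref{thm:coupling} with $n=N_1$, $d=N_0$, $M=mN_2$ and $k\le3T$. Its parts (iii) and (iv) give the first two claims. For the third, split the mean squared error into squared bias and variance. By Theorem \ref{thm:coupling}(i), the bias is that of independent rounding. By Theorem \ref{thm:coupling}(ii), the variance of each output coordinate grows by a factor of at most $4/3$.
\end{proof}

Stochastic rounding with $\delta=2\|\W\|_\infty/(2^B-1)$ stays in the $B$-bit alphabet, for any $B\ge1$, and gives the bound announced in the introduction. The mean network is the natural target if the rounding probabilities themselves were trained, as in \cite{SLF}.

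Otherwise we have to compare $\overline\Phi$ with $\Phi$. Rounding adds noise to each pre-activation, which on average blurs the activation function. We choose the rule so that this blur is nearly the same Gaussian for all weights, and let $\psi$ undo it. Both ingredients are classical: the first is dithering \cite{GS} or lattice smoothing \cite{MR}, and the second is unbiased estimation of a function of a normal mean \cite{St}.

We call $\varphi\colon\R\to\R$ \emph{analytic} if it extends holomorphically to the strip $|\im z|<1$, with $\varphi'$ bounded there and $\sup_{|v|<1}\int|\varphi''(t+iv)|\,dt<\infty$. GELU, SiLU, softplus, the logistic function and $\tanh$ are examples.

\begin{lemma}\label{lem:bias}
Let $R>0$ and $T\ge C$. In each of the following cases, there are an explicit rounding rule of radius $\rho$ and an explicit activation $\psi$ such that
\[
 \big|\E_{\q\sim\nu_\w}\psi(\q^\top\x+b)-\varphi(\w^\top\x+b)\big|\lesssim_\varphi\beta(\x)
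\]
for all $\w\in\R^{N_0}$, all $b\in\R$ and all $\x$ with $\|\x\|_2=R$.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item $\varphi$ is GELU or $G$, and $\delta R\le\frac12$. Here $\rho=2\delta$ and $\beta(\x)=\delta^4\|\x\|_4^4$.
\item $\varphi$ is analytic, and $T\delta R\le\frac12$. Here $\rho=T\delta$ and $\beta(\x)=\delta R\sqrt{N_0}\,e^{-T/4}$.
\end{enumerate}
In both cases $\psi$ is $C_\varphi$-regular, $\|\psi-\varphi\|_{L^\infty}\lesssim_\varphi(\rho R)^2$, and the mean of $\nu_w$ is within $\delta e^{-T/4}$ of $w$. Case (a) does not depend on $T$.
\end{lemma}

\begin{proof}
(a) Write $w=w_0+f\delta$, with $w_0$ on the grid and $0\le f<1$. Give the points $w_0-\delta$, $w_0$, $w_0+\delta$, $w_0+2\delta$ the cubic B-spline weights
\[
 \tfrac16(1-f)^3,\qquad\tfrac16(4-6f^2+3f^3),\qquad\tfrac16(1+3f+3f^2-3f^3),\qquad\tfrac16f^3.
\]
The first three moments of $(q-w_0)/\delta$ are $f$, $f^2+\frac13$ and $f^3+f$. Thus $q$ has the same first three moments as $\mathcal N(w,\delta^2/3)$. Let $s=\delta R/\sqrt3$ and $\sigma=\sqrt{1-s^2}$, and set
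\begin{equation}\label{eq:psi}
 \psi(t)=G(t/\sigma)\ \text{ for }\varphi=G,\qquad
 \psi(t)=t\,G(t/\sigma)-\frac{s^2}{\sigma}G'(t/\sigma)\ \text{ for GELU}.
\end{equation}
For $Z\sim\mathcal N(0,1)$, we have $\E\,G((t+sZ)/\sigma)=G(t)$. Together with Gaussian integration by parts, this gives $\E\psi(t+sZ)=\varphi(t)$ in both cases. Now replace the $q_l$ one at a time by independent $\mathcal N(w_l,\delta^2/3)$ variables. Since $\|\psi^{(4)}\|_{L^\infty}\lesssim1$, Taylor's formula bounds the effect of the $l$-th replacement by $C\delta^4x_l^4$. At the end, $\q^\top\x$ has become $\w^\top\x+sZ$. This proves the bias bound, and the properties of $\psi$ can be read off from \eqref{eq:psi}.

(b) Let $\nu_w(q)$ be proportional to $\exp(-(q-w)^2/(2T\delta^2))$ on the grid points with $|q-w|\le T\delta$. Let $s=\sqrt T\delta R$, and define
\[
 \psi(z)=\E\big[\varphi(z+isZ)\ \big|\ |Z|\le\sqrt T\big].
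\]
As $s\sqrt T\le1/2$, the function $\psi$ is holomorphic on $|\im z|<1/2$, with $|\psi'|\lesssim_\varphi1$. It is real on $\R$ by symmetry, and $\|\psi''\|_{L^1}\lesssim_\varphi1$. Symmetry and Cauchy's estimate for $\varphi''$ also give $\|\psi-\varphi\|_{L^\infty}\lesssim_\varphi s^2$. Lemma \ref{lem:dg} with $h(y)=y$ controls the mean of $\nu_w$.

Next, apply Lemma \ref{lem:dg} to the functions $y\mapsto\psi(t+\delta x_ly)$, $t\in\R$, which are holomorphic on $|\im y|<T$. It shows that replacing the $q_l$ one at a time by $\mathcal N(w_l,T\delta^2)$ variables costs at most $C_\varphi\delta\|\x\|_1e^{-T/4}\le C_\varphi\beta(\x)$ in total. Finally, let $Z'$ be an independent copy of $Z$ and $\zeta=Z'+iZ$. Then
\[
 \E\psi(t+sZ')-\varphi(t)=\E\big[\varphi(t+s\zeta)-\varphi(t)\ \big|\ |Z|\le\sqrt T\big].
\]
By rotation invariance and the mean value property, the disc $|\zeta|\le\sqrt T$ contributes zero. The rest contributes at most $C_\varphi s\,\E[|\zeta|1_{\{|\zeta|>\sqrt T\}}]\lesssim_\varphi\delta RTe^{-T/2}\lesssim\beta(\x)$.
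\end{proof}

We now fix the alphabet, without any tuning. Let
\begin{equation}\label{eq:bits}
 \bar w=\max\{\|\W\|_\infty,1/R\},\qquad\delta=2^{2-B}\bar w,\qquad
 2^B\ge\begin{cases}8R\bar w&\text{in case (a),}\\8TR\bar w&\text{in case (b).}\end{cases}
\end{equation}
Then Lemma \ref{lem:bias} applies, and $\rho\le\bar w$. Every quantized weight has modulus at most $2\bar w=2^{B-1}\delta$, so it belongs to the $B$-bit alphabet.

\begin{corollary}\label{cor:layer}
Let $\W,\A,\bb$ be arbitrary, let $\|\x_i\|_2=R$ for all $i$, and assume \eqref{eq:bits}. Construct the $B$-bit network $\widetilde\Phi$ with the rule and the activation of Lemma \ref{lem:bias}.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item If $\varphi$ is GELU or $G$, and $T=\lceil12\log(2+\frac{N_0N_1}{mN_2})\rceil$, then
\[
 \Big(\E\,\frac1{mN_2}\sum_{i}\|\widetilde\Phi(\x_i)-\Phi(\x_i)\|_2^2\Big)^{1/2}
 \lesssim\Big(\sqrt T\,2^{-B}\bar w\|\X\|+N_1\delta^4\max_i\|\x_i\|_4^4\Big)\alpha.
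\]
\item If $\varphi$ is analytic and $T\ge C\log(2mN_0N_1N_2)$, then with probability at least $1-e^{-cT}$,
\[
 \max_i\|\widetilde\Phi(\x_i)-\Phi(\x_i)\|_\infty\lesssim_\varphi T^2\,2^{-B}\bar w\,\|\X\|\,\alpha.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma \ref{lem:bias} gives $\|\overline\Phi(\x_i)-\Phi(\x_i)\|_\infty\lesssim_\varphi N_1\alpha\beta(\x_i)$. Combine this with parts (i) and (ii) of Theorem \ref{thm:layer}. In case (b), use $N_1\sqrt{N_0}\,e^{-T/4}\le1$ and $R\le\|\X\|$.
\end{proof}

To compare with \eqref{eq:MSrate}, consider a GELU network with one output in the standard scaling, that is, $\|\W\|_\infty\le N_0^{-1/2}$, $\|\A\|_\infty\le N_1^{-1/2}$ and $N_1\lesssim N_0$. Call the data \emph{well spread} if $\|\x_i\|_2^2=N_0$, $\|\x_i\|_4^4\lesssim N_0$ and $\|\X\|\lesssim\sqrt m$. For example, $m\ge N_0$ random sign vectors are well spread with high probability. Then, for every $B\ge3$, part (a) reads
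\begin{equation}\label{eq:rate}
 \Big(\E\,\frac1m\sum_i|\widetilde\Phi(\x_i)-\Phi(\x_i)|^2\Big)^{1/2}\lesssim2^{-B}\sqrt{\frac{m\log(2+P/m)}{P}},\qquad P=N_0N_1.
\end{equation}
In this scaling, the outputs of a generic network are of order one, and the variance estimate for independent rounding gives an error of order $2^{-B}$. The error in \eqref{eq:rate} tends to zero at fixed $B$ whenever $m=o(P)$. The weights may depend on the data in any way.

The matrix $\A$ has been left unquantized here, as it holds a negligible share of the parameters when $N_2\ll N_0$. We quantize it as well in the next subsection.

\begin{remark}\label{rem:bias}
Corollary \ref{cor:layer}(b) fails for GELU with $\psi=\varphi$, however $\Q$ is chosen. Take $\W=0$, $\bb=0$, $\ba_j=1$ and the two samples $\pm\x=\pm R\e_1$. Then $\Phi=0$. On the other hand, $t_j=\q_j^\top\x$ satisfies $|t_j|\ge\delta R/2$, so
\[
 \widetilde\Phi(\x)+\widetilde\Phi(-\x)=\sum_jt_j\big(2G(t_j)-1\big)\gtrsim N_1\delta^2R^2,
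\]
which grows linearly in $N_1$. For the sigmoid $\varphi=G$, the correction \eqref{eq:psi} only rescales the alphabet and the biases, so the quantized network has exactly the original architecture.
\end{remark}

\begin{remark}
Lemma \ref{lem:sens} allows a different activation for each sample. Inputs of unequal norms, all at most $R$, can thus be handled by computing the parameter $s$ of $\psi$ from $\|\x\|_2$. Dominant directions of the data can be handled similarly. Let $\Pi$ project onto the $r$ leading left singular vectors of $\X$, and use the pre-activations $(\Pi\W)^\top\x+\Q^\top(\I-\Pi)\x+\bb$, with $s$ computed from $\|(\I-\Pi)\x\|_2$. At the cost of $r(N_0+N_1)$ unquantized parameters, this replaces $\|\X\|$ by $\|(\I-\Pi)\X\|\le R\sqrt{m/r}$ for every data set.
\end{remark}

\subsection{Quantizing a deep residual network}

Consider the network with $L$ normalized residual blocks
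\[
 \h^{(0)}=\x,\qquad\h^{(\ell)}=\h^{(\ell-1)}+f_\ell(\h^{(\ell-1)}),\qquad
 f_\ell(\h)=\A^{(\ell)\top}\varphi\big(\W^{(\ell)\top}\nor(\h)\big).
\]
Here $\W^{(\ell)}\in\R^{N_0\times N_1}$, $\A^{(\ell)}\in\R^{N_1\times N_0}$, and $\nor(\h)=\sqrt{N_0}\,\h/\|\h\|_2$ is RMS normalization, with $\nor(0)=0$. The normalization provides the equal norms required by Lemma \ref{lem:bias}. A tilde indicates the same network with quantized matrices $\Q^{(\ell)},\widetilde\A^{(\ell)}$ and activation $\psi$.

Let $\h_i^{(\ell)}$ be the states of the original network on the sample $\x_i$, and let $\X^{(\ell)}$ have the columns $\nor(\h_i^{(\ell-1)})$. Set
\[
 \Gamma=\max_\ell\|\X^{(\ell)}\|,\qquad
 \bar w=\max\big\{N_0^{-1/2},\max_\ell\|\W^{(\ell)}\|_\infty\big\},\qquad
 \bar a=\max_\ell\|\A^{(\ell)}\|_\infty.
\]
Assume that $r_\ell=\min_i\|\h_i^{(\ell-1)}\|_2>0$. With $N=N_0+N_1+T$, we measure the stability of the original network by
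\[
 \Theta=\sum_{\ell=1}^L\frac{\sqrt{N_0}}{r_\ell}\big(\|\W^{(\ell)}\|+\bar w\sqrt N\big)\big(\|\A^{(\ell)}\|+\bar a\sqrt N\big).
\]

\begin{theorem}\label{thm:res}
Let $T\ge C\log(2mLN_0N_1)$. Consider case (a) or (b) of Lemma \ref{lem:bias}, with $R=\sqrt{N_0}$ and with $\delta,B$ as in \eqref{eq:bits} for the present $\bar w$. Let $\beta$ be the largest value of $\beta(\x)$ on the columns of the $\X^{(\ell)}$. Two runs of Algorithm \ref{alg} quantize all weight matrices to $B$ bits such that, with probability at least $1-e^{-cT}$,
\begin{equation}\label{eq:res}
 \max_i\frac{\|\widetilde\h_i^{(L)}-\h_i^{(L)}\|_2}{\sqrt{N_0}}
 \lesssim_\varphi e^{C_\varphi\Theta}\,\bar a\,\big(T\rho\,\Gamma\sqrt{N_0}+LN_1\beta\big).
\end{equation}
In case (b), the term $LN_1\beta$ can be omitted.
\end{theorem}

\begin{proof}
List all $LN_1$ neurons in the order of their layers. In the first run, use the maps \eqref{eq:F}, where a neuron of layer $\ell$ is given the data $\X^{(\ell)}$. All these maps take values in the same space $\R^{m\times N_0}$. By Lemma \ref{lem:sens}, their sensitivities are at most $C_\varphi\rho\Gamma\sqrt{N_0}\,\bar a$.

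Now condition on the resulting $\q_j$, and put $\y_j=\psi(\X^{(\ell)\top}\q_j)$. In the second run, apply stochastic rounding of step $\delta'=2^{2-B}\bar a\le\bar a$ to the $\ba_j$, with the maps $\widetilde\ba\mapsto\y_j\widetilde\ba^\top$. The outputs lie in the $B$-bit alphabet of step $\delta'$. Since $\Gamma^2\ge\|\X^{(\ell)}\|_F^2/N_0=m$ and $\|\q_j\|_2\le2\bar w\sqrt{N_0}$, the sensitivities are at most
\[
 \delta'\|\y_j\|_2\lesssim_\varphi\delta'\big(\sqrt m+\Gamma\bar w\sqrt{N_0}\big)\lesssim\delta\,\Gamma\sqrt{N_0}\,\bar a.
\]
Theorem \ref{thm:coupling}(iv) controls all partial sums in both runs. Adding the bias from Lemma \ref{lem:bias}, we obtain for all $i$ and $\ell$ that
\begin{equation}\label{eq:prefix}
 \Big\|\sum_{t\le\ell}(\widetilde f_t-f_t)(\h_i^{(t-1)})\Big\|_\infty\le\varepsilon:=C_\varphi\bar a\big(T\rho\Gamma\sqrt{N_0}+LN_1\beta\big).
\end{equation}

Next, we bound the quantized matrices. For unit vectors $\bu,\bv$, Theorem \ref{thm:coupling}(ii) and Hoeffding's lemma give
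\[
 \E\exp\big(\lambda\,\bu^\top(\Q^{(\ell)}-\E\Q^{(\ell)})\bv\big)\le\exp\big(\tfrac23\lambda^2\rho^2\big),\qquad\lambda\in\R.
\]
A union bound over $1/4$-nets of the two spheres yields $\|\Q^{(\ell)}-\E\Q^{(\ell)}\|\lesssim\rho\sqrt N$ with probability at least $1-e^{-T}$. Also $\|\E\Q^{(\ell)}-\W^{(\ell)}\|\le\delta e^{-T/4}\sqrt{N_0N_1}\le\delta$. The same argument applies to $\widetilde\A^{(\ell)}$. After a union bound over $\ell$,
\[
 \|\Q^{(\ell)}\|\lesssim\|\W^{(\ell)}\|+\bar w\sqrt N,\qquad
 \|\widetilde\A^{(\ell)}\|\lesssim\|\A^{(\ell)}\|+\bar a\sqrt N.
\]

Finally, fix $i$ and write
\[
 \widetilde\h_i^{(\ell)}-\h_i^{(\ell)}=\sum_{t\le\ell}(\widetilde f_t-f_t)(\h_i^{(t-1)})
 +\sum_{t\le\ell}\big(\widetilde f_t(\widetilde\h_i^{(t-1)})-\widetilde f_t(\h_i^{(t-1)})\big).
\]
We have $\|\nor(\h')-\nor(\h)\|_2\le2\sqrt{N_0}\|\h'-\h\|_2/\|\h\|_2$ whenever $\h\ne0$. Together with \eqref{eq:prefix}, this shows that $e_\ell=\|\widetilde\h_i^{(\ell)}-\h_i^{(\ell)}\|_2$ satisfies
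\[
 e_\ell\le\sqrt{N_0}\,\varepsilon+\sum_{t\le\ell}\lambda_te_{t-1},\qquad
 \lambda_t=C_\varphi\frac{\sqrt{N_0}}{r_t}\|\Q^{(t)}\|\,\|\widetilde\A^{(t)}\|.
\]
Since $\sum_t\lambda_t\lesssim_\varphi\Theta$, the discrete Gr\"onwall inequality gives \eqref{eq:res}. In case (b), the choice of $T$ ensures $LN_1\beta\le\delta$, which the first term absorbs.
\end{proof}

As an illustration, let $N_0=N_1\ge T$, and let the residual branches be scaled by $1/L$. That is, suppose $\|\W^{(\ell)}\|\lesssim1$, $\bar w\simeq N_0^{-1/2}$, $\|\A^{(\ell)}\|\lesssim1/L$, $\bar a\lesssim1/(L\sqrt{N_0})$ and $r_\ell\gtrsim\sqrt{N_0}$. Then $\Theta\lesssim1$. If $\Gamma\lesssim\sqrt m$, the bound in case (b) is of order
\[
 T^2\,\frac{2^{-B}}{L}\sqrt{\frac m{N_0}}=T^2\cdot\frac{2^{-B}}{\sqrt L}\cdot\sqrt{\frac{mN_0}{LN_0^2}}.
\]
The middle factor is the size of a sum of $L$ independent layer errors. The last one compares the number of output coordinates on the training set with the number of parameters of the whole network. No regularity of the weights as a function of $\ell$ is needed.

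\subsection{A lower bound}

The next result shows that the quantity $\delta\|\X\|\alpha$ cannot be improved by any method that keeps the weights near their original values. It covers sample sizes from order $N_0$ up to order $N_0\min\{N_0,N_1\}$. The step $\delta$ is fixed and, as in Theorem \ref{thm:layer}, the size of the weights is not restricted.

\begin{theorem}\label{thm:lower}
Let $2\le r\le d$ be powers of two, $N_0=d+r$, $N_1\ge r$, $N_2=1$, $m=dr$, and $\delta,\rho>0$. Suppose that $\varphi(t)-\max\{t,0\}$ and $\psi(t)-\max\{t,0\}$ tend to zero as $|t|\to\infty$. There are $\X\in\{\pm1\}^{N_0\times m}$ with $\|\X\|\le\sqrt{2m}$ and a network \eqref{eq:net} with all $\ba_j=1$ such that every grid-valued $\Q$ with $\|\Q-\W\|_\infty\le\rho$ satisfies
\[
 \Big(\frac1m\sum_i|\widetilde\Phi(\x_i)-\Phi(\x_i)|^2\Big)^{1/2}\ge\frac{\delta\sqrt m}{9}.
\]
For a rule of radius $\rho$ in which $\nu_w$ has mean $w$, the same holds with $\overline\Phi$ in place of $\Phi$.
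\end{theorem}

\begin{proof}
Let $\mathbf H$ and $\mathbf H'$ be Hadamard matrices of orders $d$ and $r$ whose first rows consist of ones. Take the samples $\x_{uv}=(\mathbf H\e_u,\mathbf H'\e_v)$, for $u\in[d]$ and $v\in[r]$. Both diagonal blocks of $\X\X^\top$ equal $m\I$, so $\|\X\|^2\le2m$. Let $\bb=0$, $t(j)=\min\{j,r\}$ and $\w_j=(\w_j',\Omega\e_{t(j)})$, where the entries of $\w_j'$ equal $0$ for $j\le r$ and $\delta/2$ for $j>r$.

As $\Omega\to\infty$, both $\w_j^\top\x_{uv}$ and $\q_j^\top\x_{uv}$ diverge with the sign of $H'_{t(j)v}$. Hence, uniformly in $\Q$,
\[
 \widetilde\Phi(\x_{uv})-\Phi(\x_{uv})=\sum_j\frac{1+H'_{t(j)v}}2\,(\q_j-\w_j)^\top\x_{uv}+o(1).
\]
The functions $(u,v)\mapsto H_{lu}H'_{tv}$ are orthonormal for the uniform measure on the samples. For $l,t\ge2$, the corresponding coefficient of the sum above is
\[
 \frac12\sum_{j:\,t(j)=t}(\q_j-\w_j)_l\in\frac\delta2\Big(\mathbb Z+\frac12\Big).
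\]
There are $(d-1)(r-1)\ge m/4$ such coefficients, each of modulus at least $\delta/4$. Bessel's inequality gives the lower bound $\delta\sqrt m/8-o(1)$. If the rule preserves means, averaging the expansion shows that $\overline\Phi=\Phi+o(1)$ on the samples. It remains to take $\Omega$ large.
\end{proof}

\subsection{Computational complexity}

We count arithmetic operations, random draws and evaluations of $\psi$. Algorithm \ref{alg} performs $Tn^2\tau^2$ sweeps. The matrix square root may be replaced by a Cholesky factor, which does not change the law of the output. So the only step whose cost is not evidently polynomial is the approximation of $\D_\mu F_j$, which involves means over $k^{N_0}$ points.

For the maps \eqref{eq:F}, it suffices to compute $\E_\mu[\psi(\q^\top\x_i+b_j)\mid q_l=a]$ for all $i,l,a$, up to an error
\[
 \varepsilon=\frac{\kappa\rho\|\X\|}{n\sqrt{mN_0k}}.
\]
Indeed, the resulting matrix is then within $2\varepsilon\alpha\sqrt{mN_0k}\le\Lambda/n$ of $\D_\mu F_j$ in Frobenius norm. Now $(\q-\w_j)^\top\x_i$ is a sum of $N_0$ independent terms of modulus at most $\rho\|\X\|$. Rounding each term to a multiple of $\varepsilon/(2\kappa N_0)$ changes the value of $\psi$ by at most $\varepsilon$. The rounded sum takes $O(nN_0^2\sqrt{mN_0k})$ values, and its law is found by $N_0$ convolutions. The same works for the first run in Theorem \ref{thm:res}, and in the second run the maps are linear. All our constructions therefore run in time polynomial in $m$, $T$ and the dimensions of the network. We have not tried to optimize the degree, and we leave open whether the running times of \cite{LS,MS} can be approached.

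\appendix
\section{Technical addendum}

The first lemma describes one sweep of Algorithm \ref{alg}.

\begin{lemma}\label{lem:sweep}
Let $\|\K_j\|\le1$ and $\mathbf S_j=(\I-\frac14\K_j^\top\K_j)^{1/2}$ for $j\in[n]$. Given independent standard Gaussian vectors $\bu_0,\z_1,\dots,\z_n$, define
\[
 \g_j=-\tfrac12\K_j^\top\bu_{j-1}+\mathbf S_j\z_j,\qquad\bu_j=\bu_{j-1}+\K_j\g_j.
\]
Then each $\g_j$ and each $\bu_j$ is standard Gaussian, and $\g=(\g_1,\dots,\g_n)$ has covariance at most $\frac43\I$.
\end{lemma}

\begin{proof}
All these vectors are jointly Gaussian and centered. If $\Cov(\bu_{j-1})=\I$, then $\Cov(\g_j)=\frac14\K_j^\top\K_j+\mathbf S_j^2=\I$ and $\E\,\g_j\bu_{j-1}^\top=-\frac12\K_j^\top$. Hence $\Cov(\bu_j)=\I-\K_j\K_j^\top+\K_j\K_j^\top=\I$, and the first claim follows by induction.

Put $\y_j=\mathbf S_j\g_j$. Since $\K_j^\top\bu_{j-1}=2(\mathbf S_j\z_j-\g_j)$,
\[
 \|\bu_j\|_2^2-\|\bu_{j-1}\|_2^2=4\langle\z_j,\y_j\rangle-4\|\y_j\|_2^2=\|\z_j\|_2^2-\|2\y_j-\z_j\|_2^2.
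\]
Summing over $j$ shows that the concatenated vectors satisfy $\|2\y-\z\|_2^2\le\|\z\|_2^2+\|\bu_0\|_2^2$. By the triangle inequality, $\|\y\|_2^2\le\|\z\|_2^2+\|\bu_0\|_2^2$. As $\mathbf S_j^2\succeq\frac34\I$, the linear map $(\bu_0,\z)\mapsto\g$ has squared norm at most $4/3$.
\end{proof}

The second lemma collects the properties of the tilt \eqref{eq:tilt}. Its potential
\[
 U(\mu)=\sum_{l=1}^d\sum_{a\ne a'}\sqrt{\mu_{(l)}(a)\,\mu_{(l)}(a')}
\]
plays the role that the number of unsaturated weights plays in \cite{MS}.

\begin{lemma}\label{lem:tilt}
Let $\mu$ be a product measure on $[k]^d$, and let $\Lambda(F)\le\Lambda$.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item We have $\|\D_\mu F\|\le\Lambda$. If $\|\bxi\|_2\le1/4$, then $\|\mu^{\bxi}(F)-\mu(F)-(\D_\mu F)\bxi\|_2\le\Lambda\|\bxi\|_2^2$.
\item Let $\bxi=\gamma\g1_{\{\|\g\|_2^2\le\tau\}}$, with $\g$ standard Gaussian and $\gamma,\tau$ as in Algorithm \ref{alg}. Then $\E\mu^{\bxi}=\mu$ and $\E\,U(\mu^{\bxi})\le(1-\gamma^2/12)\,U(\mu)$.
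\item We have $\mu\big(\|F-\mu(F)\|_2^2\big)\le2\Lambda^2U(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a unit vector $\bc$, put $f=\langle\bc,F-\mu(F)\rangle$, so that $\mu(f^2)\le\Lambda^2$. Under $\mu$, the variables $\eta_l=\eta_l(q_l)$ are independent and centered, and $V=\sum_l\mu(\eta_l^2)\le\|\bxi\|_2^2$. Therefore
\[
 |\langle\bc,(\D_\mu F)\bxi\rangle|=\Big|\mu\Big(f\sum_l\eta_l\Big)\Big|\le\Lambda\|\bxi\|_2.
\]
The inner product of the remainder with $\bc$ equals $\mu\big(f\sum_{|I|\ge2}\prod_{l\in I}\eta_l\big)$, where $I\subset[d]$. The products are orthogonal in $L^2(\mu)$, and their squared norms sum to at most $e^V-1-V\le V^2$. The Cauchy--Schwarz inequality gives the claim.

(b) Each $\eta_l$ is linear in $(\xi_{la})_a$, and the law of $\bxi$ is invariant under changing the sign of any one of these $d$ blocks. Expanding the product in \eqref{eq:tilt} thus gives $\E\mu^{\bxi}=\mu$. Next, for $x,y\in[\frac12,\frac32]$,
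\[
 \sqrt{xy}=\frac{x+y}2-\frac{(x-y)^2}{2(\sqrt x+\sqrt y)^2}\le\frac{x+y}2-\frac{(x-y)^2}{12}.
\]
Take $x=1+\eta_l(a)$ and $y=1+\eta_l(a')$ with $a\ne a'$. Both have mean one, and
\[
 \E(x-y)^2=2\gamma^2\,\E\big[g_1^21_{\{\|\g\|_2^2\le\tau\}}\big]\ge2\gamma^2\Big(1-\frac{dk+2}{\tau}\Big)\ge\gamma^2,
\]
where we used $\E\,g_1^2\|\g\|_2^2=dk+2$. So every term of $U$ contracts in mean by the factor $1-\gamma^2/12$.

(c) If $\q$ and $\q'$ differ in one coordinate, then the uniform measure on $\{\q,\q'\}$ is a product measure. Hence $\|F(\q)-F(\q')\|_2\le2\Lambda$. Resampling the $l$-th coordinate changes it with probability $\sum_{a\ne a'}\mu_{(l)}(a)\mu_{(l)}(a')$, and these probabilities sum to at most $U(\mu)$. The claim follows from the Efron--Stein inequality.
\end{proof}

The next lemma bounds the sensitivity of a neuron. It is an application of the convex Poincar\'e inequality \cite[Chapter 3]{BLM}, whose short proof we include.

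\begin{lemma}\label{lem:sens}
Let $\psi_1,\dots,\psi_m$ be $\kappa$-regular, and let $F(\q)$ be the matrix with rows $\psi_i(\q^\top\x_i)\ba^\top$. If the entries of $\q$ are independent, and each takes finitely many values in an interval of length $2\rho$, then
\[
 \|\Cov F(\q)\|^{1/2}\le4\kappa\rho\|\X\|\|\ba\|_2.
\]
\end{lemma}

\begin{proof}
Let $f$ be convex and $\lambda$-Lipschitz, and let $\bv(\q)$ be a subgradient at $\q$. Changing $q_l$ within its range lowers $f$ by at most $2\rho|v_l(\q)|$. The Efron--Stein inequality gives
\[
 \Var f(\q)\le\sum_l\E\Big(f(\q)-\min_{q_l}f(\q)\Big)^2\le4\rho^2\,\E\|\bv(\q)\|_2^2\le4\rho^2\lambda^2.
\]
Now let $\|\mathbf C\|_F=1$ and $\bc=\mathbf C\ba$. Then $\|\bc\|_2\le\|\ba\|_2$ and $\langle\mathbf C,F(\q)\rangle=\sum_ic_i\psi_i(\q^\top\x_i)$. This is a difference of two functions of the form $\sum_i|c_i|\chi_i(\q^\top\x_i)$, with $\chi_i$ convex and $\kappa$-Lipschitz. Both are convex and $\kappa\|\bc\|_2\|\X\|$-Lipschitz. Adding their standard deviations proves the lemma.
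\end{proof}

The last lemma compares a truncated discrete Gaussian with a continuous one.

\begin{lemma}\label{lem:dg}
Let $T\ge C$ and $\theta\in\R$, and let $p$ be the density of $Z\sim\mathcal N(0,T)$. Let $Y$ take values in $(\mathbb Z+\theta)\cap[-T,T]$ with probabilities proportional to $p$. If $h$ is holomorphic on $|\im y|<T$ with $|h'|\le1$, then $|\E h(Y)-\E h(Z)|\le e^{-T/4}$.
\end{lemma}

\begin{proof}
We may assume $h(0)=0$, so that $|h(y)|\le|y|$. We use the error bound for the trapezoidal rule \cite[Theorem 5.1]{TW}: if $f$ is holomorphic on $|\im y|<T$, tends to zero uniformly at infinity there, and has $L^1$-norm at most $K$ on every horizontal line in the strip, then
\[
 \Big|\sum_{y\in\mathbb Z+\theta}f(y)-\int_\R f\Big|\le\frac{2K}{e^{2\pi T}-1}.
\]
Since $|p(y+iv)|\le e^{T/2}p(y)$ for real $y$ and $|v|<T$, this applies to $f=p$ and $f=hp$ with $K\lesssim Te^{T/2}$. Discarding the terms with $|y|>T$ changes either sum by $O(Te^{-T/2})$. Hence
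\[
 \E h(Y)=\frac{\E h(Z)+O(Te^{-T/2})}{1+O(Te^{-T/2})}.
\]
As $|\E h(Z)|\le\sqrt T$, the claim follows for $T\ge C$.
\end{proof}

\end{document}
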